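# When a User-Level Private k-Anonymity Server Can Use a Fixed Threshold

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note determines when a k-anonymity server can protect everything a user joins while keeping its threshold independent of the size of the data. The FLEDGE server of Epasto et al. [7] runs one bounded-noise test per interest group, so its noise does not grow with the number of users or the time horizon. It protects a single join. If all of a user's joins must be protected, its cost grows with the number of groups she joins.

We put no cap on that number. Some promise about the data is then needed for accuracy. We allow any promise that survives deleting users, deleting groups and renaming groups, and we prove that each such promise falls into one of two cases.

- **The promise rules out some forest and some half graph as induced membership patterns.** Then an $(\varepsilon,\delta)$-private algorithm estimates every group of size at least $C\ln^2(2/\delta)/\varepsilon^2$ within a factor $1-\eta$, with probability 1. The constant $C$ depends only on the promise and on $\eta$. Even on inputs that break the promise, the algorithm is private and never overestimates a group.
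- **The promise allows all forests or all half graphs.** Then even telling empty groups from groups of size $k$ requires $k\ge 1/(3\delta)$. Up to a constant factor, nothing beats publishing each user's data with probability $\delta$.

A half graph is a chain of nested groups. The first case includes bounded contributions, and also many classes with unbounded contributions. For example, each group may be a union of at most ten hidden user segments. The data may also consist of disjoint dense blocks, in each of which fewer than ten groups avoid any given ten users. The second case shows that sparsity does not suffice: a fixed threshold is impossible, short of order $1/\delta$, even when the membership graph has no cycles.

The main component is a subroutine that we call CreditThreshold. It scans arbitrarily many threshold tests while users pay for them with fractional credit. Its whole output has small $\ell_2$ sensitivity, however long the scan is. We show that if a constant number of scans miss a large cluster of similar users, then the payments trace out the forbidden forest or half graph.

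The static problem is known as partition selection or set union [15, 11, 18, 3, 12, 6]. Those algorithms limit each user's contribution in some norm, so the group size at which release is assured grows with the contributions. Sparse vector with individual charging [13] pays a logarithm of the number of queries, and relative-error query release [9] also pays logarithms of the dataset and universe sizes. Half graphs are known to be the only obstruction to private learning [1, 2]. To our knowledge, neither the forest obstruction nor the sufficiency of excluding the two patterns was known.

Several ingredients are borrowed. Contractive updates appear in [11], where the scan runs over users. Repeated passes appear in [18], geometric scales in [10], and bounded noise for many queries in [5]. Our clusters are versions of the good sets of Malliaris and Shelah [16].

Section 2 sets up the problem. Section 3 states the main theorem and the main algorithm. Section 4 presents CreditThreshold and proves its privacy. Section 5 proves the accuracy guarantees and the lower bound.

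## 2 Preliminaries

### 2.1 Input datasets and promises

Groups are named by natural numbers. A dataset $S$ is a finite multiset of finite subsets of $\mathbb N$, one for each of its $n$ users. We identify a user $x$ with her set, so $q\in x$ means that she is a member of group $q$. We write $c_q=c_q(S)$ for the number of members of $q$.

**Definition 2.1 (Neighboring Datasets).** *Two datasets are neighboring if one is obtained from the other by adding one user, with an arbitrary finite set of groups.*

**Definition 2.2 (Patterns).** *A pattern is a finite bipartite graph with a user side and a group side. A dataset **contains** a pattern if the memberships between some of its users and some of its nonempty groups form exactly that graph. A **forest** is a pattern without cycles. The **half graph** $H_h$ has users $x_1,\dots,x_h$ and groups $q_1,\dots,q_h$, with $q_j\in x_i$ if and only if $i\le j$.*

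**Definition 2.3 (Hereditary Classes).** *A class $\mathcal C$ of datasets is hereditary if it is closed under deleting a user, deleting a group from all users, and permuting the group names. It **excludes** a pattern if none of its datasets contains that pattern.*

### 2.2 Algorithm Output

Our algorithm outputs estimates $\hat c_q$, of which finitely many are nonzero. A server answers *true* for $q$ when $\hat c_q\ge k$.

The lower bound holds for a much weaker task. A **$k$-detector** for $\mathcal C$ outputs a set of names. For each $S\in\mathcal C$ and each single name $q$, it includes $q$ with probability at least $2/3$ if $c_q\ge k$, and at most $1/3$ if $c_q=0$.

### 2.3 Differential Privacy

**Definition 2.4 (Differential Privacy).** *An algorithm $Alg$ is $(\varepsilon,\delta)$-DP if all neighboring $S,S'$ and all output events $\mathcal O$ satisfy*

$$\Pr[Alg(S)\in\mathcal O]\le e^\varepsilon\Pr[Alg(S')\in\mathcal O]+\delta .$$

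Privacy is required for all datasets, whether or not they lie in $\mathcal C$.

### 2.4 Profiles

For a finite set $p\subset\mathbb N$ and user weights $y\in[0,1]^S$, let $|y|=\sum_x y_x$ and

$$\mathrm{dis}_p(y)=\max_{q\in\mathbb N}\ \sum_{x:\ q\in x\triangle p} y_x .$$

This is the largest weight of users who disagree with $p$ about a single group. For a set of users $I$, we define $\mathrm{dis}_p(I)$ through its indicator vector.

**Definition 2.5 (Profiles).** *A profile is a nonempty finite set $p\subset\mathbb N$. Its **anchor** is the group $\min p$. Given a tolerance $\lambda>0$, its set of witnesses and its **strength** are*

$$Y_p=\{y\in[0,1]^S:\ \mathrm{dis}_p(y)\le\lambda,\ \ y_x=0\text{ unless }\min p\in x\},\qquad \sigma(p)=\max_{y\in Y_p}|y| .$$

The set $Y_p$ is convex, compact and closed under decreasing coordinates. We order profiles by increasing anchor, and break ties by a fixed rule that does not depend on the data.

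## 3 Multi-Scale Counting Algorithm

**Theorem 3.1.** *Let $\mathcal C$ be a hereditary class.*

*(a) Suppose $\mathcal C$ excludes some forest and some half graph. For every $\eta\in(0,1)$ there is a constant $C$ with the following property. For all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP algorithm such that, with probability 1,*

- *$\hat c_q\le c_q$ for every dataset and every $q$;*
- *$\hat c_q\ge(1-\eta)c_q$ for every $S\in\mathcal C$ and every $q$ with $c_q\ge K_0:=C\ln^2(2/\delta)/\varepsilon^2$.*

*(b) Otherwise, for all $\varepsilon\ge0$ and $\delta>0$, every $(\varepsilon,\delta)$-DP $k$-detector for $\mathcal C$ has $k\ge 1/(3\delta)$.*

Part (b) is tight up to a constant factor. Publishing each user's set independently with probability $\delta$ gives a $(0,\delta)$-DP $\lceil 2/\delta\rceil$-detector for all datasets (compare [4, Observation 8]).

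Until Section 5.3, fix an excluded forest $F$ and an excluded half graph $H_h$. We may replace $F$ by any forest that contains it. So we connect its components through a new adjacent user and group, and then attach a new leaf to every vertex. Now $F$ is a tree in which no two vertices have the same neighborhood. Let $\ell$ be its number of vertices.

The algorithm uses the following constants, chosen in this order. They depend only on $F$, $h$ and $\eta$.

1. The integer $s$ comes from Lemma 5.2, and $R$ comes from Lemma 5.3.
2. Let $B=\ell\,2^{R^2}$. Let $V$ be the number of nodes in the complete $B$-ary tree with $2R$ layers, and let $\gamma=1/(10V^2)$.
3. Let $\eta_0=\eta/16$. For $m\ge1$, let $\alpha_m=\eta_0/(6Rm)$ and $\varphi(m)=m^2/(\gamma\alpha_m)$.
4. The integer $M$ comes from Lemma 5.5, applied with $\eta_0$ and $\varphi$.
5. Let $P_m=2(2/\alpha_m)^s$, $N_m=P_m(1+1/\gamma)$ and $\Delta_m=N_m/\alpha_m$.

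```
Algorithm 1: MultiScaleCount
  Input:  Dataset S with n users, base scale K_0
  Output: Estimates ĉ_q, initially all 0

  Choose J ≥ 0 with 3R·α_M·2^J·K_0 ≥ n
  for j = J down to 0 do
      K ← 2^j·K_0
      for m = 1 to M do
          a_m ← α_m·K;   λ_m ← γ·a_m/m
          for each positive multiple θ of 3R·a_m with θ ≤ K do
              Run CreditThreshold(S, θ, a_m, λ_m, Δ_m)       (Algorithm 2)
          est_m(p) ← the largest θ whose run released p, or 0 if none did
      for each group q do
          z_q ← max over m ≤ M of
                (sum of the m largest est_m(p) over p containing q) − m²·λ_m
      for each q with z_q ≥ K/4 do
          ĉ_q ← z_q;   delete group q from S
  return ĉ
```

**Corollary 3.2.** *If $C$ is large enough, Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* A run with $\theta\ge n$ releases nothing, by Corollary 4.4. So the output does not depend on the choice of $J$, and we may use the same $J$ for two neighboring datasets. Given the earlier releases, the same groups are deleted from both, so they remain neighboring.

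Each scale makes at most a constant number $\Pi$ of passes of Algorithm 2. Give each pass at scale $j$ the budget

$$(\varepsilon_j,\delta_j)=\frac{(\varepsilon,\delta)}{2\Pi(j+1)^2}.$$

These budgets sum to less than $(\varepsilon,\delta)$. By Corollary 4.4, a pass meets its budget if

$$\frac{\Delta_m}{2\alpha_m2^jK_0}\le\frac{\varepsilon_j^2}{324\,(\ln(1/\delta_j)+2)^2}.$$

Since $(j+1)^4\ln^2(j+2)/2^j$ is bounded, this holds for all $j\ge0$ and $m\le M$ once $C$ is large enough. Basic composition finishes the proof. □

The theorem carries over to the sliding windows of [7]. Let $S_t$ be the dataset formed by the joins in steps $t-w+1,\dots,t$. Call two streams neighboring if they differ only in the joins of one user during $w$ consecutive steps, to any number of groups.

**Corollary 3.3.** *In case (a), there is an $(\varepsilon,\delta)$-DP server with the following guarantee, with probability 1 and over any horizon. It never answers true when $c_q(S_t)<k$. It answers true whenever $S_t\in\mathcal C$ and*

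$$c_q(S_t)\ge\max\left\{\frac{k}{1-\eta},\ \frac{16Cw^2\ln^2(16w/\delta)}{\varepsilon^2}\right\}.$$

*Proof.* Run Algorithm 1 independently on each $S_t$, with parameters $\varepsilon'=\varepsilon/(4w)$ and $\delta'=\delta/(8w)$. Neighboring streams differ in fewer than $2w$ of these datasets, each time by at most one deletion and one addition. Each such step costs $(2\varepsilon',4\delta')$, and these costs compose. □

In case (b), the lower bound already applies to the first output of a server.

## 4 CreditThreshold Algorithm

The subroutine aims to release the profiles whose strength is above $\theta$.

```
Algorithm 2: CreditThreshold
  Input:  Dataset S, threshold θ, step a, tolerance λ ≤ θ, capacity Δ
  Output: A set of released profiles

  for pass t = 1 to R do
      θ_t ← θ + 3(t−1)·a
      b_x ← 1 for every user x
      for each unreleased profile p, in order, do
          (f_p, u) ← the maximizer of
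                         <b,u> − θ_t·f − a·f²/2 − ||u||₂²/(2Δ)
                     over f ∈ [0,1] and u ∈ f·Y_p
          b ← b − u/Δ
      for each unreleased profile p do
          Sample noise ν_p ∈ (−1/2, 1/2)                     (Section 4.1)
          if f_p + ν_p > 1/2 then release p
  return the released profiles
```

We call $b_x$ the credit of user $x$, and say that she **pays** for $p$ if $u_x>0$ in its step.

The feasible set is the convex hull of the origin and $\{1\}\times Y_p$. The objective is strictly concave, so the maximizer $(f,u)$ is unique. Write $b^+=b-u/\Delta$. The first-order condition says that every feasible $(\tilde f,\tilde u)$ satisfies

$$\langle b^+,\tilde u-u\rangle\le(\theta_t+af)(\tilde f-f). \tag{1}$$

**Lemma 4.1.** *Suppose $b\in[0,1]^S$ before the step for $p$. Then:*

1. *$0\le u\le\Delta b$, and hence $b^+\in[0,1]^S$.*
2. *If $f_p>0$, then $\sigma(p)>\theta_t$.*
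3. *If $f_p<1$, then $\langle b^+,y\rangle\le\theta_t+a$ for every $y\in Y_p$.*

*Proof.* If $u_x>\Delta b_x$, decreasing $u_x$ preserves feasibility and increases the objective. This proves part 1.

Taking $(\tilde f,\tilde u)=(0,0)$ in (1) gives $|u|\ge\langle b^+,u\rangle\ge(\theta_t+af)f$. If $f>0$, then $u/f\in Y_p$ has weight above $\theta_t$. This proves part 2.

For part 3, take $(\tilde f,\tilde u)=(1,\,u+(1-f)y)$ in (1) and divide by $1-f$. □

A profile that includes an empty group has strength at most $\lambda$. It therefore has $f_p=0$ and $u=0$, and it is never released. So only finitely many profiles need to be scanned.

**Theorem 4.2.** *Fix a pass and the set of profiles released before it. The vectors $f,f'$ computed on neighboring datasets satisfy $\|f-f'\|_2^2\le\Delta/(2a)$.*

*Proof.* Let $S'$ be $S$ with an additional user $x$. By Lemma 4.1(1), a user with zero credit never pays. So the pass on $S$ is the same as a pass on $S'$ in which $x$ starts with credit 0. We may thus compare two passes on $S'$ whose initial credits satisfy $\|b-b'\|_2=1$.

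Consider the step for $p$, with maximizers $(f_p,u)$ and $(f'_p,u')$. Apply (1) to each maximizer with the other as the comparison point, and add the two inequalities. This gives

$$\langle b^+-b'^+,\,u-u'\rangle\ge a(f_p-f'_p)^2 .$$

Since $b-b'=(b^+-b'^+)+(u-u')/\Delta$, we obtain

$$\|b-b'\|_2^2\ \ge\ \|b^+-b'^+\|_2^2+\frac{2a}{\Delta}(f_p-f'_p)^2 .$$

Summing over the scan gives $\frac{2a}{\Delta}\|f-f'\|_2^2\le1$. □

The calculation for one step is the usual firm nonexpansiveness of a proximal map [17].

### 4.1 Cosine noise

We need bounded noise that hides a small $\ell_2$ shift in any dimension. Let $r$ be the smallest positive even integer with $r\ge\ln(1/\delta)$. Let $Z$ have independent coordinates with density proportional to $\cos^r z$ on $(-\pi/2,\pi/2)$, and put $\nu=Z/\pi$. The proof below is an $L^r$ version of a standard $L^2$ calculation (see, for example, [14, Lemma 4.1]).

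**Theorem 4.3.** *If $\varepsilon\le1$ and $\|f-f'\|_2\le\varepsilon/(18r)$, then every event $\mathcal O$ satisfies*

$$\Pr[f+\nu\in\mathcal O]\le e^\varepsilon\Pr[f'+\nu\in\mathcal O]+\delta .$$

*Proof.* For $2j\le r$, the beta integral gives

$$\mathbb E\tan^{2j}Z_1=\frac{(2j-1)!!}{(r-1)(r-3)\cdots(r-2j+1)}.$$

Let $g$ be the geometric mean of $r-1,r-3,\dots,1$. The denominator is the product of the $j$ largest of these numbers, so it is at least $g^j$. Thus the even moments of $\tan Z_1$ up to order $r$ are at most those of $N(0,1/g)$. The odd moments below order $r$ vanish. Expanding the power, for any vector $v$ we get

$$\mathbb E\Big(\sum_i v_i\tan Z_i\Big)^r\le(r-1)!!\,g^{-r/2}\|v\|_2^r=\|v\|_2^r .$$

Let $\psi$ be the $r$-th root of the density of $Z$. It is Lipschitz, and the left side above equals $\|\partial_v\psi\|_r^r$. Integrating along $v$ gives $\|\psi(\cdot-v)-\psi\|_r\le\|v\|_2$.

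Let $\rho=\Pr[f+\nu\in\mathcal O]$ and $\rho'=\Pr[f'+\nu\in\mathcal O]$. The triangle inequality in $L^r$ now gives

$$(\rho')^{1/r}\ge\rho^{1/r}-\pi\|f-f'\|_2 .$$

If $\rho\le\delta$, we are done. Otherwise $\rho^{1/r}\ge1/e$. Since $2e\pi<18$, we get

$$(\rho')^{1/r}\ge\rho^{1/r}\Big(1-\frac{\varepsilon}{2r}\Big)\ge\rho^{1/r}e^{-\varepsilon/r}.\qquad\square$$

Combining Lemma 4.1 with Theorems 4.2 and 4.3 gives the following.

**Corollary 4.4.** *A pass of Algorithm 2 is $(\varepsilon,\delta)$-DP if $\varepsilon\le1$ and $\Delta/(2a)\le\varepsilon^2/(18r)^2$. For every value of the noise, pass $t$ releases all profiles with $f_p=1$, and it releases only profiles with $\sigma(p)>\theta_t$.*

## 5 Bounds on the accuracy of the algorithm

### 5.1 False positives

**Lemma 5.1.** *On every dataset, Algorithm 1 has $z_q\le c_q$ at every scale.*

*Proof.* Fix $m$ and write $\lambda=\lambda_m$. Take distinct profiles $p_1,\dots,p_m$ containing $q$, and witnesses $y^i\in Y_{p_i}$. Each $y^i$ puts weight at most $\lambda$ on non-members of $q$.

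For $i\ne j$, choose a group in $p_i\triangle p_j$. Every user disagrees about it with one of the two profiles, so $\sum_x\min(y^i_x,y^j_x)\le2\lambda$. Also, every user $x$ satisfies

$$\sum_iy^i_x\le1+\sum_{i<j}\min(y^i_x,y^j_x).$$

Summing over the members of $q$ and adding the weight of non-members gives

$$\sum_i|y^i|\le c_q+m(m-1)\lambda+m\lambda=c_q+m^2\lambda .$$

Finally, $\mathrm{est}_m(p)\le\sigma(p)$ by Corollary 4.4. □

### 5.2 False negatives

In this subsection, $S$ contains neither $F$ nor $H_h$. We first show that CreditThreshold releases every strong profile. We then show that a few profiles account for almost all members of each group.

**Lemma 5.2.** *There is $s=s(h)$ with the following property. If all groups have at most $K$ members and $\lambda\le a/10$, then each group belongs to at most $2(2K/a)^s$ profiles of strength at least $a$.*

*Proof.* Viewed as sets of users, the groups shatter no $h$ users, since that would produce $H_h$. By the Vapnik–Chervonenkis theorem [20], there is $s=s(h)$ such that, for every distribution on users, $s$ independent samples estimate the probabilities of all groups within $1/4$, with probability at least $1/2$.

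Let $q\in p$, and let $y\in Y_p$ have $|y|\ge a$. Restrict $y$ to the members of $q$, which leaves weight at least $0.9a$, and normalize it. A user drawn from this distribution disagrees with $p$ about any given group with probability at most $1/9$. So the groupwise majority vote of $s$ samples equals $p$ with probability at least $1/2$.

Each $s$-tuple has probability at most $(2/a)^s$. Hence at least $(a/2)^s/2$ tuples of members of $q$ have majority vote $p$. There are at most $K^s$ tuples in total. □

The next lemma is an ordered form of an argument of Galvin, Rival and Sands [8].

**Lemma 5.3.** *There is $R=R(\ell,h)$ such that every graph on $\{1,\dots,R\}$ that includes all edges $\{i,i+1\}$ has one of the following:*

1. *an induced path $i_1<i_2<\dots<i_\ell$;*
2. *vertices $u_1<v_1<\dots<u_h<v_h$ with $u_i$ adjacent to $v_j$ whenever $i\le j$.*

*Proof.* Suppose the first alternative fails. For $i<j$, fix a shortest increasing path $Q(i,j)$ from $i$ to $j$. It has no chord, so it has fewer than $\ell$ vertices.

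Color each quadruple $i<j<i'<j'$ by a pair $(e,e')$ such that vertex number $e$ of $Q(i,j)$ is adjacent to vertex number $e'$ of $Q(i',j')$. If there is no such pair, use the color "none". By Ramsey's theorem, for large $R$ there are $j_1<\dots<j_g$, with $g=\max(4h,\ell+1)$, all of whose quadruples have the same color.

Suppose that color is "none". Among the segments $Q(j_i,j_{i+1})$, an edge can then join only equal or consecutive segments. A shortest increasing path from $j_1$ to $j_g$ within their union is induced and has at least $g-1\ge\ell$ vertices. This is a contradiction.

So the color is a pair $(e,e')$. Take $u_i$ to be vertex number $e$ of $Q(j_{4i-3},j_{4i-2})$, and $v_i$ to be vertex number $e'$ of $Q(j_{4i-1},j_{4i})$. □

**Theorem 5.4.** *Suppose all groups have at most $K$ members. For every value of the noise, a call to CreditThreshold made by Algorithm 1 at scale $K$ releases every profile with $\sigma(p)>\theta+3Ra$.*

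*Proof.* We drop the subscript $m$ and fix the noise. For $1\le t\le R+1$, put $\theta_t=\theta+3(t-1)a$. Let $U_t$ be the set of profiles of strength above $\theta_t$ that are unreleased after $t-1$ passes. By Lemma 5.2, each group belongs to at most $P$ profiles of $U_t$. We assume $U_{R+1}\neq\emptyset$ and find $F$ or $H_h$ in $S$.

*Step 1: a missed profile has many busy users.* Let $p\in U_{t+1}$, and take $y\in Y_p$ with $|y|=\sigma(p)$. Since $y$ is supported on the members of the anchor, $|y|\le K$. Pass $t$ did not release $p$, so $f_p<1$. Lemma 4.1(3) gives

$$\sum_xy_x(1-b_x^+)\ge|y|-\theta_t-a>2a .$$

Call $x$ busy if she paid for more than $N$ profiles in pass $t$, up to and including $p$. The other users have $1-b_x^+\le N/\Delta$, so they contribute at most $KN/\Delta=a$ to this sum. The busy users therefore have $y$-weight at least $a$.

Let $\mu_{p,t}$ be $y$ restricted to the busy users and normalized. Since $\lambda/a\le\gamma$, it has this property:

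> **(A)** A user drawn from $\mu_{p,t}$ is a member of the anchor of $p$. She disagrees with $p$ about any given group with probability at most $\gamma$.

For a busy user $x$, list the profiles that she paid for in pass $t$ up to and including $p$. They lie in $U_t$ by Lemma 4.1(2). Remove the at most $P$ profiles that contain the anchor of $p$. More than $P/\gamma$ remain. Because the scan is ordered by anchor, the remaining list has this property:

> **(B)** Every profile on the list lies in $U_t$. Its anchor has $x$ as a member and is strictly smaller than the anchor of $p$. A uniformly random profile from the list contains any given group with probability at most $\gamma$.

*Step 2: a random tree.* Take the complete $B$-ary tree with $2R$ layers. We call its nodes in layer $2i-1$ the profile nodes of level $i$, and its nodes in layer $2i$ the user nodes of level $i$.

Label the root with a profile from $U_{R+1}$, and label the other nodes downwards with fresh randomness. A profile node of level $i$ will carry some $p\in U_{t+1}$, where $t=R+1-i$. Each of its children draws a user from $\mu_{p,t}$. Each child of that user node, if there are any, draws a profile uniformly from that user's list.

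Write $x_z$ for the user at node $z$. Write $p_v$ for the profile at node $v$, and $q_v$ for its anchor. By (A) and (B), $q_v\in x_z$ whenever $v$ is the parent or a child of $z$.

Now suppose that $v$ is neither the parent $v'$ of $z$ nor a descendant of $z$. We claim that $\Pr[q_v\in x_z]\le2\gamma$. Revealing all labels outside the subtree of $z$ first, (A) gives

$$\Pr[q_v\in x_z\text{ and }q_v\notin p_{v'}]\le\gamma .$$

It remains to show $\Pr[q_v\in p_{v'}]\le\gamma$. There are two cases.

- If $v$ is a descendant of $v'$, then $q_v<\min p_{v'}$ by (B), so the event is impossible.
- Otherwise $v$ lies outside the subtree of $v'$, and $v'$ is not the root. Reveal all labels outside that subtree first and apply (B).

This proves the claim. There are at most $V^2$ pairs $(v,z)$, and $2\gamma V^2<1$. So we can fix a labeling in which

$$q_v\in x_z\quad\Longrightarrow\quad v\text{ is the parent of }z\text{ or a descendant of }z. \tag{2}$$

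*Step 3: making all branches alike.* Each root-to-leaf branch $v_1,z_1,\dots,v_R,z_R$ defines a graph on $\{1,\dots,R\}$, in which $i<j$ are adjacent if $q_{v_j}\in x_{z_i}$. There are at most $2^{R^2}$ such graphs. Working upwards from the leaves, keep at each node $\ell$ children whose surviving branches all define the same graph. This is possible because $B=\ell\,2^{R^2}$.

We obtain a complete $\ell$-ary subtree whose branches all define one graph $\Gamma$. It includes every edge $\{i,i+1\}$, so Lemma 5.3 applies.

*Step 4: finding the pattern.* Suppose the second alternative of Lemma 5.3 holds. On one branch, take the users at the odd positions of the resulting sequence of $2h$ levels, and the anchors at its even positions. For $i\le j$, user number $i$ is a member of anchor number $j$, by adjacency in $\Gamma$. For $i>j$ she is not, by (2). These are the memberships of $H_h$.

Suppose instead that $\Gamma$ has an induced path $i_1<\dots<i_\ell$. Root $F$ at a group, and map it into the $\ell$-ary subtree as follows.

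- The root goes to a profile node of level $i_1$.
- The children of a group go to distinct children of its node.
- If a user has been placed at level $i_j$, her children go to profile nodes of level $i_{j+1}$, chosen in the subtrees of distinct children of her node.

This map preserves ancestry and non-ancestry. By (2), a mapped user can be a member only of her parent group and her descendant groups. She is a member of the parent. Because the path in $\Gamma$ is induced, the descendant groups she belongs to are exactly her children in $F$. These are the memberships of $F$.

In both $F$ and $H_h$, distinct vertices have distinct neighborhoods. So the users and groups we selected are distinct. All anchors are nonempty groups, and therefore $S$ contains $F$ or $H_h$. This is a contradiction. □

The next lemma is a form of stable regularity [16] in which the error may depend on the number of parts. Statements of this kind are known (see [19]). We prove the version we need.

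**Lemma 5.5.** *For every $\eta_0>0$ and every positive nondecreasing function $\varphi$, there is $M=M(h,\eta_0,\varphi)$ with the following property. For every set $W$ of at most $K$ users, there are $1\le m\le M$, disjoint and possibly empty sets $I_1,\dots,I_m\subseteq W$, and finite sets $p_1,\dots,p_m\subset\mathbb N$, such that*

$$\Big|W\setminus\bigcup_iI_i\Big|\le\eta_0K\qquad\text{and}\qquad\mathrm{dis}_{p_i}(I_i)\le K/\varphi(m)\ \text{ for all }i.$$

*Proof.* We use the Littlestone dimension of a set of users, which we call its rank. The empty set has rank $-1$, and nonempty sets have rank at least 0. A set has rank at least $d+1$ if some group splits it into members and non-members that both have rank at least $d$. A theorem of Shelah and Hodges says that the rank is bounded by a function of $h$ when $H_h$ is not contained (see [1, Theorem 3]).

For a nonempty set $W$, let $p(W)$ be the set of groups whose members in $W$ have the same rank as $W$. For any group, the users of $W$ who disagree with $p(W)$ about it form a set of strictly smaller rank. Put $p(\emptyset)=\emptyset$.

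We prove by induction on $d$ that the conclusion holds, with some bound $M(d,g,\eta_0,\varphi)$, whenever $W$ is a disjoint union of $g$ sets $W_1,\dots,W_g$ of rank at most $d$. The case $d=-1$ is trivial.

For the inductive step, fix $p_i=p(W_i)$. Repeatedly remove a largest possible *slice*, meaning the set of remaining users of one $W_i$ who disagree with $p_i$ about one group. We allow empty slices, so the process never stops. The slices are disjoint, their sizes do not increase, and each has rank at most $d-1$. After $r$ removals, the remainder of each $W_i$ has disagreement at most $K/r$ with $p_i$.

Put $\varphi'(m)=\varphi(m+g)$ and $r_0=1$, and define

$$M_j=M(d-1,r_j,\eta_0/2,\varphi'),\qquad r_{j+1}=r_j+\lceil\varphi(M_j+g)\rceil .$$

For some $j<\lceil2/\eta_0\rceil$, the slices numbered $r_j+1,\dots,r_{j+1}$ have total size at most $\eta_0K/2$. Discard them.

Apply the inductive hypothesis to the first $r_j$ slices. It discards at most $\eta_0K/2$ further users and gives $m'\le M_j$ parts, each of disagreement at most $K/\varphi(m'+g)$. Add the $g$ remainders left after $r_{j+1}$ removals. Their disagreement is at most $K/r_{j+1}\le K/\varphi(m'+g)$. This gives the required decomposition with $m=m'+g$ parts. □

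*Proof of Theorem 3.1(a).* Privacy is Corollary 3.2, and $\hat c_q\le c_q$ follows from Lemma 5.1.

Let $S\in\mathcal C$. Suppose that all remaining groups have at most $K$ members at the start of scale $K$. This holds at the first scale. We claim that every remaining group $q$ satisfies

$$z_q\ge c_q-\eta K/4 . \tag{3}$$

Apply Lemma 5.5 to the members of $q$, and let $m$ be the number of parts. Each part has disagreement at most $K/\varphi(m)=\lambda_m/m$. Merge the parts that have the same $p_i$. This leaves at most $m$ pairs $(I,p)$, with distinct sets $p$ and with $\mathrm{dis}_p(I)\le\lambda_m$.

If $q\notin p$, then all of $I$ disagrees with $p$ about $q$, so $|I|\le\lambda_m$. If $q\in p$, then restricting $I$ to the members of the anchor of $p$ shows that $\sigma(p)\ge|I|-\lambda_m$.

Theorem 5.4 and the spacing of the thresholds give $\mathrm{est}_m(p)\ge\sigma(p)-6Ra_m$. Therefore

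$$z_q\ge c_q-\eta_0K-m\lambda_m-6Rma_m-m^2\lambda_m\ge c_q-4\eta_0K,$$

which is (3).

If $z_q\ge K/4$, then $c_q\ge K/4$ by Lemma 5.1, and (3) gives $\hat c_q\ge(1-\eta)c_q$. Otherwise (3) gives $c_q<K/2$, which is the hypothesis needed at the next scale. A group that remains after the last scale has $c_q<K_0/2$. □

### 5.3 Both patterns must be excluded

*Proof of Theorem 3.1(b).* Fix a large integer $D$. We will build one dataset $S\in\mathcal C$ on a finite set of names $\Lambda$, some of which have no members.

First symmetrize the detector: apply a uniformly random permutation of $\Lambda$ to its input, and undo it on the output. This preserves privacy. It also preserves accuracy, since $\mathcal C$ is closed under renaming. The output distribution is now invariant under every permutation of $\Lambda$ that maps the input dataset to itself. Let $o_q$ indicate that $q$ is output.

Suppose there are a user $x$ and distinct names $q_1,q'_1,\dots,q_D,q'_D$ with the following property. For each $i$, some symmetry of $S\setminus\{x\}$ swaps $q_i$ with $q_i'$ and fixes the other $2D-2$ names. Put

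$$X=\frac1D\sum_{i=1}^D(o_{q_i}-o_{q'_i}).$$

On input $S\setminus\{x\}$, the cross terms of $\mathbb EX^2$ vanish by symmetry, so $\mathbb EX^2\le1/D$. Applying privacy to the $[0,1]$-valued variable $\max(X,0)$ gives

$$\mathbb E_S\,X\le e^\varepsilon/\sqrt D+\delta . \tag{4}$$

*Half graphs.* Suppose $\mathcal C$ excludes no half graph. Take disjoint sets $A_0,\dots,A_k$ of $D$ names each, and users $x_j=A_j\cup\dots\cup A_k$ for $1\le j\le k$. This dataset is obtained from $H_{kD}$ by deleting users, so it lies in $\mathcal C$.

The groups in $A_j$ have $j$ members and a common output probability $\pi_j$. Without $x_j$, the groups in $A_j$ and $A_{j-1}$ have identical members. So (4) bounds $\pi_j-\pi_{j-1}$.

*Forests.* Suppose $\mathcal C$ excludes no forest. Let $T_0$ be a single empty group, which is its root. Build $T_j$ from $D$ disjoint copies of $T_{j-1}$ by adding one user who joins their $D$ roots. Take the root of the first copy as the root of $T_j$. It has $j$ members.

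Let $S$ be the disjoint union of $D$ copies of each of $T_0,\dots,T_k$. This is a forest, so $S\in\mathcal C$. Let $\pi_j$ be the output probability of the root of a component $T_j$.

Fix one component $T_j$ with $j\ge1$, and let $x$ be the user added last in its construction. By symmetry, all $D$ of her groups have output probability $\pi_j$. Without $x$, these groups are roots of components $T_{j-1}$. They can be swapped one at a time with the roots of the $D$ original components $T_{j-1}$. So (4) again bounds $\pi_j-\pi_{j-1}$.

In both cases,

$$\frac13\le\pi_k-\pi_0\le k\left(\frac{e^\varepsilon}{\sqrt D}+\delta\right).$$

Letting $D\to\infty$ gives $k\ge1/(3\delta)$. □

For $\varepsilon\le1$, taking $D=\lceil36e^2k^2\rceil$ already gives $k\ge1/(6\delta)$, and the forest then has at most $4D^k$ users. So a detector for forests with at most $n$ users needs $k=\Omega(\min\{1/\delta,\ \log n/\log\log n\})$.

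**Caveats.** The constant $C$ comes from Ramsey and regularity arguments and is far too large for deployment. The dependence on $\varepsilon$ and $\delta$ is the square of the usual bound for one counter, and we have not optimized the dependence on $w$ in Corollary 3.3. On datasets in $\mathcal C$, the proof of Lemma 5.2 shows that only the at most $n^s$ majority votes need to be scanned. On other inputs the scan may take exponential time. Finally, the lower bound uses closure under renaming. It does not apply to a server that knows in advance which named groups can occur together.
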